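\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\top}
\newcommand{\e}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Converses to sketching bounds for low-rank approximation\\ in the maximum norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A random sketch, dense or sparsified, approximates an $n\times n$ matrix of bounded factorization norm entrywise by a matrix of rank $O(\log n)$. We prove converses for the family of all matrices sampled from an arbitrary bounded real function. These matrices have approximate rank at most $(\log n)^{1+o(1)}$ at every fixed accuracy if and only if they have approximate factorization norm at most $(\log n)^{o(1)}$ at every fixed accuracy. They have rank $\mathrm{poly}(1/\e)\log n$ at every accuracy $\e$ if and only if each of them, after subtraction of a matrix built from $\sqrt n$ of its own rows and columns, is $\e$-close to a matrix of factorization norm $\mathrm{poly}(1/\e)$. For this second class of functions, a multilevel sparsified sketch of any fixed density attains rank $\mathrm{poly}(1/\e)\log n$ in polynomial time. The subtraction cannot be omitted. Within the class, the approximate factorization norm is at most a power of $\log\log n$, it can exceed $c\sqrt{\log\log n}$, and a single Gaussian sketch can need rank $c\log n\sqrt{\log\log n}$ whichever factorization is used.
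\end{abstract}

\section{Introduction}

A large data matrix can often be replaced by a matrix of much smaller rank with only a small change in each entry. This is measured by the approximate rank
\[
\rank_\e(A)=\min\{\rank B:\ \|A-B\|_\infty\le\e\},\qquad \|A\|_\infty=\max_{i,j}|A_{ij}|.
\]
A standard way to bound it is to sketch a factorization $B=UV^\T$. Let $Q$ have $r$ columns and independent entries distributed as $\delta\zeta$, where $\delta\sim\mathrm{Bernoulli}(p)$ and $\zeta\sim N(0,1)$ are independent. The sketch of density $p$ is
\begin{equation}\label{eq:sketch}
Y=\frac1{pr}\,UQQ^\T V^\T .
\end{equation}
We call it Gaussian when $p=1$. Each entry of $Y$ is a quadratic form in $Q$, and the error is governed by the factorization norm. This norm and its approximate version are
\[
\gamma(B)=\min\Big\{\max_i\|u_i\|_2\max_j\|v_j\|_2:\ B_{ij}=\langle u_i,v_j\rangle\Big\},\qquad
\gamma_\e(A)=\min_{\|A-B\|_\infty\le\e}\gamma(B).
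\]
Srebro and Shraibman \cite{SS} proved that every $n\times n$ matrix with $n\ge2$ satisfies (see also \cite{ALSV,LS})
\begin{equation}\label{eq:JL}
\rank_\e(B)\lesssim \big(1+\gamma(B)/\e\big)^2\log n .
\end{equation}
Udell and Townsend \cite{UT} proposed a bound of this type as the reason why matrices $(f(x_i,y_j))$ from latent variable models have low approximate rank. Budzinskiy \cite{B2} pointed out that their constants depend on the latent dimension, and gave three classes of functions $f$ with bounds that do not. He also analyzed sketches through the Hanson--Wright inequality \cite{B1}. Dai, He, Wang and Zhu \cite[Theorem 4]{DHWZ} used a sparse Hanson--Wright inequality to treat $p<1$, with $U$ and $V$ taken from the singular value decomposition.

All these results first find a bounded factorization and then sketch it. We ask whether logarithmic rank can arise in any other way, and whether sketching finds it whenever it is present. The lower bounds in \cite{AK,LN} show that the Johnson--Lindenstrauss dimension is optimal for some Euclidean point sets, which does not address this. The only general converse to \eqref{eq:JL} that we know is the consequence of John's theorem \cite{LMSS}
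\begin{equation}\label{eq:John}
\gamma(B)\le\sqrt{\rank B}\;\|B\|_\infty .
\end{equation}
From rank $\log n$ it gives factorization norm $\sqrt{\log n}$, and \eqref{eq:JL} then returns only rank $\log^2n$.

For an individual matrix, \eqref{eq:John} cannot be improved: take a Hadamard matrix of order about $\log n$ and pad it with zeros. The bounds in \cite{B2,UT}, however, hold for all samples of all sizes from one function. We prove converses in that setting, with no regularity assumption on the function.

\paragraph{Notation}
Throughout, $f:\mathcal X\times\mathcal Y\to[-1,1]$ is a function on a product of two arbitrary sets. A finite matrix is a special case. An \emph{$n$-sample} of $f$ is a matrix $A=(f(x_i,y_j))_{i,j\le n}$, where the points are arbitrary and may be repeated. Taking suprema over all $n$-samples, put
\[
R_f(n,\e)=\sup_A\rank_\e(A),\qquad \Gamma_f(n,\e)=\sup_A\gamma_\e(A).
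\]
For maps $\pi,\kappa:[n]\to[n]$, write $A^{\pi,\kappa}=(A_{\pi(i)\kappa(j)})_{i,j\le n}$. We use $\|\cdot\|_F$ and $\|\cdot\|_{l_2\to l_2}$ for the Frobenius and spectral norms, $\langle A,B\rangle=\sum_{i,j}A_{ij}B_{ij}$, and $J_m$ for the $m\times m$ matrix of ones. The letters $C,c$ stand for positive universal constants that may change between occurrences. We write $x\lesssim y$ for $x\le Cy$. The symbols $C(\tau)$ and $\lesssim_\tau$ allow dependence on $\tau$.

\paragraph{Organization of the paper}
The main results and two open questions follow in this section. Section~\ref{sec:app} applies them to a multilevel sketching algorithm and to shift-invariant kernels. Section~\ref{sec:prelim} states the tools we quote. Sections~\ref{sec:main} and~\ref{sec:appproof} contain the proofs, except for the lower-bound construction, which is in Appendix~\ref{sec:lower}.

\subsection{Main results}

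Our first result bounds the factorization norm by the rank divided by $\log n$, up to small powers.

\begin{theorem}\label{thm:general}
There is a universal constant $0<c_0\le1$ with the following property. Let $0<\e\le1$, and suppose that a positive integer $k$ satisfies
\begin{equation}\label{eq:k}
R_f(k,\e)\le c_0\e^2k .
\end{equation}
Put $d=8k^2\log(3/\e)$ and $\rho(n)=\max_{2\le m\le n}R_f(m,\e)/\log m$. Then for all integers $n\ge2$, $s\ge1$ and all $0<\tau\le1$,
\[
\Gamma_f(n,44s\e)\lesssim_\tau s\Big(1+d\,\rho(n)\,(\log_2 2n)^{1/s}\Big)^{1+\tau}.
\]
\end{theorem}

Such a $k$ exists whenever $R_f(n,\e)=o(n)$, and it does not depend on $n$. Let $\theta(f)$ be the infimum of all $t\ge0$ such that $R_f(n,\e)=O(\log^tn)$ for every fixed $\e>0$. Define $g(f)$ in the same way from $\Gamma_f$. Both may be infinite.

\begin{coro}\label{cor:exponent}
For every $f:\mathcal X\times\mathcal Y\to[-1,1]$,
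\[
\tfrac12\,(\theta(f)-1)_+\le g(f)\le(\theta(f)-1)_+ .
\]
In particular, $R_f(n,\e)\le(\log n)^{1+o(1)}$ for every fixed $\e>0$ if and only if $\Gamma_f(n,\e)\le(\log n)^{o(1)}$ for every fixed $\e>0$.
\end{coro}

\begin{remark}[Comparison with \cite{LS,LMSS,SS}]
Inequalities \eqref{eq:JL} and \eqref{eq:John} give $(\theta-1)/2\le g\le\theta/2$. The new upper bound is smaller whenever $0<\theta<2$. At $\theta=1$, the growth rate of the bounds in \cite{B2,DHWZ,UT}, it replaces the range $0\le g\le1/2$ by $g=0$.
\end{remark}

When the dependence on the accuracy is polynomial, we can characterize logarithmic rank without the $o(1)$.

\begin{theorem}\label{thm:char}
For $f:\mathcal X\times\mathcal Y\to[-1,1]$ the following are equivalent.
\begin{enumerate}
\item[(a)] There are $K\ge2$ and $a\ge1$ such that $R_f(n,\e)\le K\e^{-a}\log n$ for all $n\ge2$ and $0<\e\le1$.
\item[(b)] There are $K'\ge2$ and $a'\ge1$ such that, for all $n$ and $0<\e\le1$, every $n$-sample $A$ admits maps $\pi,\kappa:[n]\to[n]$, each taking at most $\sqrt n$ values, with
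\[
\gamma_\e(A-A^{\pi,\kappa})\le K'\e^{-a'}.
\]
\end{enumerate}
The constants in each condition depend only on those in the other. If the conditions hold, then
\begin{equation}\label{eq:loglog}
\Gamma_f(n,\e)\le\big(2\e^{-1}\log\log n\big)^{C(K,a)}\qquad(n\ge16,\ 0<\e\le1).
\end{equation}
\end{theorem}

Condition (b) does not mention rank. It says that the rows and columns can be clustered so that the residual has a bounded approximate factorization. The clustering is needed, even if $f$ obeys exactly the rank bound of a Hilbert space inner product.

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item[(i)] There is $f:\mathbb N\times\mathbb N\to[0,1]$ with $R_f(n,\e)\le C\e^{-2}\log n$ for all $n\ge2$ and $0<\e\le1$, such that for infinitely many $n$ some $n$-sample $A$ satisfies
\[
\gamma_{1/4}(A)\ge c\sqrt{\log\log n}.
\]
Moreover, for any $U,V$ with $\|A-UV^\T\|_\infty\le1/4$ and any $1\le r\le c\log n\sqrt{\log\log n}$, the Gaussian sketch \eqref{eq:sketch} has $\|A-Y\|_\infty>1$ with probability at least $1/4$.
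\item[(ii)] For each $0<\e\le1$ there is $f:\mathbb N\times\mathbb N\to[0,1]$ such that $R_f(n,\e)\le C\e^{-2}\log n$ for this $\e$ and all $n\ge2$, while $\Gamma_f(n,1/4)\ge c(\log n)^{\e/10}$ for infinitely many $n$.
\end{enumerate}
\end{theorem}

\begin{remark}[Optimality of Theorems~\ref{thm:general} and~\ref{thm:char}]
By part (i), the bound \eqref{eq:loglog} is optimal up to the value of the exponent. Now suppose only that $R_f(n,\e)=O(\log n)$ for one $\e\le1/176$. Theorem~\ref{thm:general} with $s=\lfloor1/(176\e)\rfloor$ and $\tau=1$ gives $\Gamma_f(n,1/4)=O((\log n)^{704\e})$. By part (ii), the worst possible exponent is of order $\e$.
\end{remark}

\begin{remark}[Comparison with \cite{JN}]
The closest earlier work is that of Johnson and Naor. They showed that if a normed space satisfies the linear Johnson--Lindenstrauss lemma, then its $k$-dimensional subspaces have Euclidean distortion at most $2^{2^{O(\log^*k)}}$, and that this distortion can be unbounded. Theorems~\ref{thm:char} and~\ref{thm:lower} show a similar phenomenon for arbitrary bounded functions and additive errors. Here there is no ambient linear structure, and approximants of different samples need not be related. We use Pisier's regular $M$-ellipsoid \cite{P1} to factorize a low-rank matrix up to a clustering, and a covering estimate to identify the remainder as a smaller sample of the same function.
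\end{remark}

\subsection{Discussion}

We leave two questions open.
\begin{enumerate}
\item Is $g(f)=\frac12(\theta(f)-1)_+$ for every $f$? For the triangular function $f(x,y)=\mathbf 1_{\{x\le y\}}$ one has $g=1$, and we do not improve the known range $2\le\theta\le3$.
\item Does Theorem~\ref{thm:char} remain true when the polynomials in $1/\e$ are replaced by arbitrary functions of $\e$? Proposition~\ref{prop:cluster} gives the implication from (a) to (b). Our proof of the reverse implication needs a growth restriction.
\end{enumerate}

\section{Applications}\label{sec:app}

\subsection{A multilevel sparsified sketch}

By Theorem~\ref{thm:lower}, a single Gaussian sketch can miss logarithmic rank even with the best factorization. Theorem~\ref{thm:char} suggests clustering, sketching the residual, and repeating on the cluster representatives. Its proof obtains the clusters from an unknown low-rank approximant, so we replace them by a convex relaxation.

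For an $m\times m$ matrix $A$ and a tolerance $\eta$, consider the program
\begin{equation}\label{eq:sdp}
\text{minimize }\gamma(H)\quad\text{subject to}\quad \|A-H-AP\|_\infty\le\eta,\qquad \sum_i\max_jP_{ij}\le m^{1/8}.
\end{equation}
Here $P$ is column-stochastic: its entries are nonnegative and each column sums to one. The last constraint is the usual linear relaxation of a bound on the number of cluster centers. In terms of the Gram matrix of the factors of $H$, \eqref{eq:sdp} is a semidefinite program. We need only a feasible point whose value is within $1$ of the optimum.

To \emph{thin} $P$, put $w_i=\max_jP_{ij}$ and $W=\sum_iw_i$. Draw $t=\lfloor\sqrt m\rfloor$ independent indices $i_1,\dots,i_t$ with law $w/W$, and replace the $j$th column of $P$ by
\begin{equation}\label{eq:thin}
\frac1t\sum_{b=1}^t\frac{WP_{i_bj}}{w_{i_b}}\,e_{i_b}.
\end{equation}
Normalize each column to sum to one, and call the result $\widetilde P$. Repeat the draw until $\widetilde P$ is defined and $\|AP-A\widetilde P\|_\infty\le\eta$.

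In Algorithm~\ref{alg}, $C_1$ is a sufficiently large universal constant.

\begin{algorithm}[ht]
\caption{Multilevel sparsified sketch}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $A\in[-1,1]^{n\times n}$, accuracy $\e$, density $p$.
\STATE Set $A_0=A$ and $l=0$. Write $\eta_l=\e/(10(l+1)^2)$, and let $m_l$ be the order of $A_l$.
\WHILE{$m_l>(C_1/\eta_l)^{16}$}
\STATE Solve \eqref{eq:sdp} for $A_l$ with tolerance $\eta_l$ and thin, obtaining $H$ and $\widetilde P$.
\STATE Do the same for $A_l^\T$ and transpose the results, obtaining $H'$ and $\widetilde S$.
\STATE Put $H_l=H+H'\widetilde P$. Sketch $H_l$ with density $p$ and the width given by Lemma~\ref{lem:sketch}, repeating until the sketch $Y_l$ satisfies $\|H_l-Y_l\|_\infty\le\eta_l$.
\STATE Delete zero columns of $\widetilde S$ and zero rows of $\widetilde P$ to write $\widetilde SA_l\widetilde P=S_lA_{l+1}P_l$, where $A_{l+1}$ is a submatrix of $A_l$ of order $\lfloor\sqrt{m_l}\rfloor$. Increase $l$ by one.
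\ENDWHILE
\STATE Set $L=l$ and $Z_L=A_L$. For $l=L-1,\dots,0$, set $Z_l=Y_l+S_lZ_{l+1}P_l$.
\ENSURE $Z_0$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Suppose that $f$ satisfies condition (a) of Theorem~\ref{thm:char}. For every $n$-sample $A$ with $n\ge2$, and all $0<\e,p\le1$, Algorithm~\ref{alg} returns a matrix with
\[
\|A-Z_0\|_\infty\le\e,\qquad \rank Z_0\le C(a)\,p^{-1}(K\e^{-a})^{C}\log n .
\]
Its expected running time is polynomial in $n$, $1/\e$ and $1/p$.
\end{theorem}

\begin{remark}[Comparison with \cite{ALSV,DHWZ,LS}]
The algorithm needs no knowledge of $f$, $K$ or $a$. The guarantee in \cite[Theorem 4]{DHWZ} depends on the spectral norm and the coherences of the input. Theorem~\ref{thm:alg} assumes only that good approximants of all samples exist. Under this assumption, the known analysis of minimizing $\gamma$ and sketching once, namely \eqref{eq:JL} with \eqref{eq:John}, gives rank of order $\log^2n$.
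\end{remark}

\subsection{Direct sums and shift-invariant kernels}

If a function contains many noninteracting copies of each of its samples, no clustering is needed and one accuracy suffices.

\begin{theorem}\label{thm:sum}
Let $0<\e,\tau\le1$.
\begin{enumerate}
\item[(i)] For every square matrix $A$ with $\|A\|_\infty\le1$ and every $N\ge5$,
\[
\gamma_{4\e}(A)\lesssim_\tau\Big(1+\frac{\rank_\e(I_N\otimes A)}{\log N}\Big)^{1+\tau}.
\]
\item[(ii)] Let $f(x,y)=\varphi(x-y)$, where $\varphi:\R^q\to[-1,1]$ tends to zero at infinity. If $R_f(n,\e)\le\rho\log n$ for all large $n$, then $\Gamma_f(n,4\e)\lesssim_\tau(1+\rho)^{1+\tau}$ for all $n$. The constant does not depend on $q$.
\end{enumerate}
\end{theorem}

Thus, for shift-invariant kernels that vanish at infinity, a dimension-free logarithmic rank bound of the kind sought in \cite{B2,UT} forces a dimension-free approximate factorization.

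\begin{remark}
Bounded factorizations are preserved by entrywise products, but logarithmic rank is not. Take $f$ from Theorem~\ref{thm:lower}(i). As functions of $((x,x'),(y,y'))$, both $f(x,y)$ and $\mathbf 1_{\{x'=y'\}}$ satisfy condition (a). Their product has $I_N\otimes A$ as a sample for every sample $A$ of $f$. By Theorem~\ref{thm:sum}(i), its rank at accuracy $1/16$ is not $O(\log n)$.
\end{remark}

\section{Preliminaries}\label{sec:prelim}

\subsection{The factorization norm}

We use the following standard facts; see \cite{LMSS}. The quantity $\gamma$ is a norm, invariant under transposition. It does not increase when rows or columns are deleted, repeated or replaced by convex combinations. It is at most the largest Euclidean norm of a row, and $\gamma(A\oplus B)=\max\{\gamma(A),\gamma(B)\}$. Grothendieck's inequality gives
\begin{equation}\label{eq:groth}
\langle\Omega,B\rangle\le2\gamma(B)\max_{\|u\|_\infty,\|v\|_\infty\le1}u^\T\Omega v .
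\end{equation}

\subsection{Sparsified sketches}

Let $\xi$ have independent coordinates distributed as $\delta\zeta$ in \eqref{eq:sketch}. Zhou's sparse Hanson--Wright inequality \cite{Zhou}, which is also the case $\alpha=2$ of \cite[Theorem 1]{DHWZ}, implies that for every square matrix $M$,
\begin{equation}\label{eq:HW}
\mathbb P\{|\xi^\T M\xi-\E\xi^\T M\xi|\ge\eta\}\le2\exp\Big(-c\min\Big\{\frac{\eta^2}{p\|M\|_F^2},\frac{\eta}{\|M\|_{l_2\to l_2}}\Big\}\Big).
\end{equation}
The next lemma is the argument of \cite[Theorem 4]{DHWZ} for a general factorization.

\begin{lemma}\label{lem:sketch}
Let $B=UV^\T$ be $m\times m$, and suppose that the rows of $U$ and $V$ satisfy $\|u_i\|_2\|v_j\|_2\le\lambda$ for all $i,j$. If $r=\lceil C_1p^{-1}(1+\lambda/\eta)^2\log 2m\rceil$, then the sketch \eqref{eq:sketch} satisfies $\|B-Y\|_\infty\le\eta$ with probability at least $1/2$.
\end{lemma}

\begin{proof}
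The entry $Y_{ij}$ has mean $B_{ij}$. It is the quadratic form in the entries of $Q$ with matrix $M=(pr)^{-1}I_r\otimes u_iv_j^\T$, for which $\|M\|_F^2\le\lambda^2/(p^2r)$ and $\|M\|_{l_2\to l_2}\le\lambda/(pr)$. Apply \eqref{eq:HW} and take a union bound over the $m^2$ entries.
\end{proof}

\subsection{Regular $M$-ellipsoids}

\begin{lemma}[Pisier \cite{P1}; see also Chapter 7 of \cite{P2}]\label{lem:pisier}
Let $0<\alpha<2$. Every origin-symmetric convex body in $\R^r$ has an invertible linear image $\mathcal K$ such that, for every $t\ge1$, both $\mathcal K$ and its polar $\mathcal K^\circ$ can be covered by at most $\exp(C(\alpha)r/t^\alpha)$ Euclidean balls of radius $t$.
\end{lemma}

\section{Proofs of main results}\label{sec:main}

\subsection{Factorizing double differences}

The first lemma concerns a single matrix.

\begin{lemma}\label{lem:double}
Let $A$ be a square matrix with $\|A\|_\infty\le1$, let $0<\e,\tau\le1$ and $h>0$, and put $r=\rank_\e(A)$. The rows and the columns can each be colored with at most $e^h$ colors so that, for all color-preserving maps $\pi$ and $\kappa$,
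\[
\gamma_{4\e}\big(A-A^{\pi,\id}-A^{\id,\kappa}+A^{\pi,\kappa}\big)\lesssim_\tau(1+r/h)^{1+\tau}.
\]
\end{lemma}

\begin{proof}
The case $r=0$ is trivial. Otherwise choose $B$ of rank $r$ with $\|A-B\|_\infty\le\e$. Write $B_{ij}=2\langle u_i,v_j\rangle$, where $u_i,v_j\in\R^r$ and the $u_i$ span $\R^r$. Let $\mathcal K$ be the convex hull of the vectors $\pm u_i$. Since $\|B\|_\infty\le2$, every $v_j$ lies in $\mathcal K^\circ$.

Replacing $u_i$ by $Tu_i$ and $v_j$ by $(T^{-1})^\T v_j$ leaves $B$ unchanged. We may therefore assume that $\mathcal K$ satisfies Lemma~\ref{lem:pisier} with $\alpha=2/(1+\tau)$. Put $t=\max\{1,C(\alpha)r/h\}^{1/\alpha}$. Then $\mathcal K$ and $\mathcal K^\circ$ are each covered by at most $e^h$ balls of radius $t$. Color each row and each column by a ball containing its vector. For color-preserving maps,
\[
B_{ij}-B_{\pi(i)j}-B_{i\kappa(j)}+B_{\pi(i)\kappa(j)}=2\langle u_i-u_{\pi(i)},\,v_j-v_{\kappa(j)}\rangle .
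\]
This matrix has factorization norm at most $8t^2$. Replacing $B$ by $A$ changes each entry by at most $4\e$.
\end{proof}

\subsection{Covering the columns}

We next show that under \eqref{eq:k} the columns of a sample have only polynomially many approximate patterns on a given set of rows.

\begin{lemma}\label{lem:rad}
Assume \eqref{eq:k} with $c_0$ sufficiently small. Let $A$ be a sample of $f$, let $i_1,\dots,i_k$ be any row indices, and let $\sigma_1,\dots,\sigma_k$ be independent Rademacher variables. Then
\[
\E\max_j\Big|\frac1k\sum_{t=1}^k\sigma_tA_{i_tj}\Big|\le2\e .
\]
The same bound holds with rows and columns exchanged.
\end{lemma}

\begin{proof}
Call the expectation $\mathcal R$. Let $\Sigma$ be a $k\times k$ matrix of independent Rademacher variables. For each column of $\Sigma$, choose an index $j$ attaining the maximum. The chosen indices and $i_1,\dots,i_k$ define a $k$-sample $A'$. Changing the signs of some columns of $\Sigma$ gives a matrix $\Sigma'$ with $k^2\mathcal R=\E\langle\Sigma',A'\rangle$.

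Choose $B$ within $\e$ of $A'$ and of rank at most $c_0\e^2k$. Then $\|B\|_F\le2k$, so
\[
\langle\Sigma',A'\rangle\le\e k^2+\|\Sigma\|_{l_2\to l_2}\sqrt{\rank B}\,\|B\|_F\le\e k^2+2\sqrt{c_0}\,\e k^{3/2}\|\Sigma\|_{l_2\to l_2}.
\]
Since $\E\|\Sigma\|_{l_2\to l_2}\le C\sqrt k$, the bound follows for small $c_0$. Condition \eqref{eq:k} is symmetric in rows and columns.
\end{proof}

The following proof adapts the minimax and sampling argument that Moran and Yehudayoff \cite{MY} used for sample compression.

\begin{lemma}\label{lem:cover}
Assume \eqref{eq:k}. Let $A$ be a sample of $f$ and let $I$ be a nonempty set of its rows. The columns can be partitioned into at most $(3|I|/\e)^{k^2}$ classes so that two columns in the same class differ by at most $18\e$ on every row of $I$.
\end{lemma}

\begin{proof}
Regard the columns as functions on $I$. Divide $[-1,1]$ into at most $3/\e$ intervals of length at most $\e$. For each $k$-tuple from $I$ and each $k$-tuple of intervals, select one column whose values on those rows lie in those intervals, if there is one. The set $\mathcal H$ of selected columns has at most $(3|I|/\e)^k$ elements.

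Fix a column $z$ and a probability measure $\mu$ on $I$. Draw $i_1,\dots,i_k$ independently from $\mu$. Symmetrization, the contraction principle \cite[Chapter 4]{LT} and Lemma~\ref{lem:rad} give
\[
\E\max_{b\in\mathcal H}\Big(\int|z-b|\,d\mu-\frac1k\sum_t|z(i_t)-b(i_t)|\Big)\le2\,\E\max_{b\in\mathcal H}\frac1k\sum_t\sigma_tb(i_t)\le4\e .
\]
Fix a tuple for which the maximum on the left is at most $4\e$. Some $b\in\mathcal H$ is within $\e$ of $z$ on this tuple, and hence $\int|z-b|\,d\mu\le5\e$.

As $\mu$ was arbitrary, the minimax theorem provides a probability measure $\nu$ on $\mathcal H$ with $\int|z(i)-b(i)|\,d\nu(b)\le5\e$ for every $i\in I$. Draw $b_1,\dots,b_k$ independently from $\nu$. By symmetrization and the column version of Lemma~\ref{lem:rad},
\[
\E\max_{i\in I}\Big|\frac1k\sum_tb_t(i)-\int b(i)\,d\nu(b)\Big|\le4\e .
\]
So $z$ is uniformly within $9\e$ of an average of $k$ elements of $\mathcal H$. There are at most $|\mathcal H|^k$ such averages. Assigning each column to one within $9\e$ of it gives the partition.
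\end{proof}

\subsection{Reduction to a smaller sample}

\begin{prop}\label{prop:cluster}
Let $0<\e,\tau\le1$, assume \eqref{eq:k}, and put $d=8k^2\log(3/\e)$. For every sample $A$ of $f$ and every real $M\ge1$, there are maps $\pi,\kappa$, each taking at most $M$ values, such that
\[
\max\big\{\gamma_{22\e}(A-A^{\id,\kappa}),\ \gamma_{44\e}(A-A^{\pi,\kappa})\big\}\lesssim_\tau\Big(1+\frac{d\,\rank_\e(A)}{\log2M}\Big)^{1+\tau}.
\]
\end{prop}

\begin{proof}
Put $r=\rank_\e(A)$. We first construct $\kappa$. If $\log2M<d$, take $\kappa$ constant. By \eqref{eq:John}, $\gamma_{2\e}(A-A^{\id,\kappa})\le2\gamma_\e(A)\le4\sqrt r$, which is enough.

Otherwise put $h=\log(2M)/(8k^2)$, so that $h\ge\log(3/\e)$. Take the colorings from Lemma~\ref{lem:double}. Let $\pi_0$ send each row to a fixed representative of its color, and let $I$ be the set of representatives. Intersect the column colors with the classes from Lemma~\ref{lem:cover}. The number of resulting classes is at most
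\[
e^h(3e^h/\e)^{k^2}\le e^{3hk^2}=(2M)^{3/8}\le M,
\]
where the last step uses $2M\ge e^8$. Let $\kappa$ send each column to a fixed representative of its class. Then $\kappa$ preserves colors, and $\|A^{\pi_0,\id}-A^{\pi_0,\kappa}\|_\infty\le18\e$. Lemma~\ref{lem:double} now gives
\[
\gamma_{22\e}(A-A^{\id,\kappa})\lesssim_\tau(1+r/h)^{1+\tau}\le\Big(1+\frac{dr}{\log2M}\Big)^{1+\tau}.
\]

The same argument for the transpose gives a map $\pi$ with at most $M$ values and the same bound on $\gamma_{22\e}(A-A^{\pi,\id})$. The proof is completed by the identity
\[
A-A^{\pi,\kappa}=(A-A^{\id,\kappa})+(A-A^{\pi,\id})^{\id,\kappa}.\qedhere
\]
\end{proof}

The matrix $A^{\pi,\kappa}$ is again a sample of $f$, and it uses at most $M$ distinct points on each side. This allows the proposition to be iterated.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
For $0\le l\le s$, define $M_l$ by $\log_2 2M_l=(\log_2 2n)^{1-l/s}$. Thus $M_0=n$ and $M_s=1$. Starting from an $n$-sample $A^{(0)}$, we construct $n$-samples $A^{(l)}$ that use at most $M_l$ distinct points on each side.

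If $M_l<2$, then $A^{(l)}$ is constant, and we take $A^{(l+1)}=A^{(l)}$. Otherwise $\rank_\e(A^{(l)})\le\rho(n)\log M_l$. Apply Proposition~\ref{prop:cluster} with $M=M_{l+1}$ and put $A^{(l+1)}=(A^{(l)})^{\pi,\kappa}$. Since $\log M_l/\log2M_{l+1}\le(\log_2 2n)^{1/s}$,
\[
\gamma_{44\e}(A^{(l)}-A^{(l+1)})\lesssim_\tau\big(1+d\rho(n)(\log_2 2n)^{1/s}\big)^{1+\tau}.
\]
The matrix $A^{(s)}$ is constant, so $\gamma(A^{(s)})\le1$. Adding it to the $s$ differences proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exponent}]
Inequality \eqref{eq:JL} gives $\theta\le1+2g$, and hence the lower bound. For the upper bound, assume $\theta<\infty$. Fix $t>\max\{\theta,1\}$, $s\ge1$ and $0<\tau\le1$. Given $0<\eta\le1$, put $\e=\eta/(44s)$. Then $R_f(n,\e)=O(\log^tn)$, so \eqref{eq:k} holds for some $k$, and $\rho(n)=O(\log^{t-1}n)$. Theorem~\ref{thm:general} yields
\[
\Gamma_f(n,\eta)=O\big((\log n)^{(1+\tau)(t-1+1/s)}\big).
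\]
The exponent does not depend on $\eta$, so it bounds $g$. Let $\tau\to0$, $s\to\infty$ and $t\to\max\{\theta,1\}$.
\end{proof}

\subsection{The characterization}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
Assume (a). Fix $0<\e\le1$ and put $\rho=K\e^{-a}$, so that $\rho\ge2/\e$. Since $\log k\le\sqrt k$, condition \eqref{eq:k} holds for $k=\lceil(\rho/(c_0\e^2))^2\rceil$, and then $d\le\rho^C$. Let $A$ be an $n$-sample with $n\ge2$, and let $M\ge n^{1/8}$. Then $\rank_\e(A)/\log2M\le8\rho$. Proposition~\ref{prop:cluster} with $\tau=1$ gives maps with at most $M$ values such that
\begin{equation}\label{eq:poly}
\max\big\{\gamma_{22\e}(A-A^{\id,\kappa}),\ \gamma_{44\e}(A-A^{\pi,\kappa})\big\}\le(K\e^{-a})^C .
\end{equation}
Taking $M=\sqrt n$ and replacing $\e$ by $\e/44$ proves (b), the case $n=1$ being trivial.

Assume (b), and let $A^{(0)}$ be an $n$-sample with $n\ge2$. Put $n_l=\lfloor n^{2^{-l}}\rfloor$, and let $L\le1+\log_2\log_2n$ be the first index with $n_L=1$. Fix accuracies $\eta_0,\dots,\eta_{L-1}\in(0,1]$. Suppose that $A^{(l)}$ is obtained from an $n_l$-sample by repeating rows and columns. Apply (b) to that smaller sample with accuracy $\eta_l$, and make the same repetitions. This gives a matrix $A^{(l+1)}$, obtained by repetition from an $n_{l+1}$-sample, such that
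\begin{equation}\label{eq:level}
\gamma_{\eta_l}(A^{(l)}-A^{(l+1)})\le K'\eta_l^{-a'} .
\end{equation}
The difference in \eqref{eq:level} is obtained by repetition from an $n_l\times n_l$ matrix. Hence \eqref{eq:JL} gives
\[
\rank_{2\eta_l}(A^{(l)}-A^{(l+1)})\lesssim K'^2\eta_l^{-2a'-2}\,2^{-l}\log n .
\]
The last matrix $A^{(L)}$ is constant. Choose $\eta_l=\e/(4(l+1)^2)$, so that $2\sum_l\eta_l\le\e$. Then
\[
\rank_\e(A^{(0)})\le1+C(a')K'^2\e^{-2a'-2}\log n\sum_{l\ge0}(l+1)^{4a'+4}2^{-l}.
\]
The series converges, which proves (a).

Choosing instead $\eta_l=\e/L$ in \eqref{eq:level} gives $\gamma_\e(A^{(0)})\le1+LK'(L/\e)^{a'}$. This proves \eqref{eq:loglog}.
\end{proof}

\section{Proofs of applications}\label{sec:appproof}

\subsection{Proof of Theorem~\ref{thm:alg}}

Consider one pass through the loop, and write $m=m_l$ and $\eta=\eta_l$.

\emph{The value of the program.} The matrix $A_l$ is an $m$-sample of $f$. Apply \eqref{eq:poly} with accuracy $\eta/22$ and $M=m^{1/8}$. The matrix $P_{ij}=\mathbf 1_{\{i=\kappa(j)\}}$ is column-stochastic, satisfies the last constraint in \eqref{eq:sdp}, and has $A_lP=A_l^{\id,\kappa}$. So the value of \eqref{eq:sdp} is at most $C(a)(K\eta^{-a})^C$. The same holds for $A_l^\T$. Concatenating balanced factorizations of $H$ and $H'\widetilde P$ gives a factorization of $H_l$ to which Lemma~\ref{lem:sketch} applies with $\lambda\le C(a)(K\eta^{-a})^C$.

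\emph{Thinning.} Let $\widehat P$ be the matrix with columns \eqref{eq:thin}. It has mean $P$. Each entry of $A_l\widehat P$, and each column sum of $\widehat P$, is an average of $t\ge\sqrt m/2$ independent variables bounded by $W\le m^{1/8}$. By Hoeffding's inequality, it deviates from its mean by more than $\eta/2$ with probability at most
\[
2\exp(-m^{1/4}\eta^2/16)\le2\exp(-C_1^2m^{1/8}/16).
\]
Here we used $m>(C_1/\eta)^{16}$. For large $C_1$, with probability at least $1/2$ none of these $m(m+1)$ deviations occurs. Normalization then moves each column by at most $\eta/2$ in the $l_1$ norm, so $\|A_lP-A_l\widetilde P\|_\infty\le\eta$. The matrix $\widetilde P$ has at most $\lfloor\sqrt m\rfloor$ nonzero rows.

\emph{The error.} We have $\|A_l-H-A_l\widetilde P\|_\infty\le2\eta$ and $\|A_l-H'-\widetilde SA_l\|_\infty\le2\eta$. Multiplication by a column-stochastic matrix on the right, or by a row-stochastic matrix on the left, does not increase the maximum norm. Therefore $\|A_l-H_l-S_lA_{l+1}P_l\|_\infty\le4\eta$, and
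\[
\|A_l-Z_l\|_\infty\le5\eta_l+\|A_{l+1}-Z_{l+1}\|_\infty .
\]
It follows that $\|A-Z_0\|_\infty\le5\sum_l\eta_l\le\e$.

\emph{The rank.} For $l<L$ we have $2\le m_l\le n^{2^{-l}}$. Thus $\log2m_l\le2^{1-l}\log n$ and $2^L\lesssim\log n$. By Lemma~\ref{lem:sketch} and the stopping rule,
\[
\rank Z_0\le(C_1/\eta_L)^{16}+C(a)p^{-1}\sum_{l<L}(K\eta_l^{-a})^C\,2^{-l}\log n\le C(a)p^{-1}(K\e^{-a})^C\log n .
\]
For the first term we used $(L+1)^{32}\lesssim2^L$.

\emph{The running time.} The programs \eqref{eq:sdp} have polynomial size, and their value is at most $2\sqrt m$, as is seen by taking $H=A_l-A_lP$. So all sketches have width polynomial in $n$, $1/\e$ and $1/p$. Each random step is performed at most twice on average. \qed

\subsection{Proof of Theorem~\ref{thm:sum}}

(i) Apply Lemma~\ref{lem:double} to $I_N\otimes A$ with $h=\frac12\log N$. For each row color, mark the first diagonal block in which it occurs. For each column color, mark the last such block. At most $2\sqrt N<N$ blocks are marked, so we can fix an unmarked one.

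Let $\pi$ send each row to a row of the same color in the first block containing that color. Define $\kappa$ in the same way using last blocks. If $i$ and $j$ lie in the unmarked block, then $\pi(i)$ lies in an earlier block and $\kappa(j)$ in a later one. The entries at $(\pi(i),j)$, $(i,\kappa(j))$ and $(\pi(i),\kappa(j))$ therefore vanish. So the double difference in Lemma~\ref{lem:double} contains $A$ as a submatrix, and the claim follows.

(ii) Let $A$ be an $n$-sample. Translate all its points by each of $N$ vectors, and let the mutual distances of these vectors tend to infinity. The resulting $Nn$-samples converge to $I_N\otimes A$. Their approximants are bounded and so have a convergent subsequence. Since rank is lower semicontinuous, $\rank_\e(I_N\otimes A)\le\rho\log(Nn)$ for large $N$. Apply (i) and let $N\to\infty$. \qed

\appendix

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

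Sparse random graphs can have large approximate factorization norm although all their small subgraphs have bounded norm. This was used in \cite{HHH}. We average a tower of such graphs of very different sizes, each a random lift \cite{AL} of the previous one.

\subsection{Random lifts}

We identify a bipartite graph with its biadjacency matrix. An $m$-lift replaces each vertex by a fiber of $m$ vertices, and each edge by a perfect matching between the two fibers.

\begin{lemma}\label{lem:lift}
Let $G$ be a $D$-regular bipartite graph with $N$ vertices on each side, where $D\ge2$. Let $m\ge\max\{N,D^{39}\}$ and $n=Nm$. There is an $m$-lift $G'$ of $G$ such that
\begin{enumerate}
\item[(i)] every set of $t$ vertices, $1\le t\le n^{1/8}$, spans fewer than $5t$ edges;
\item[(ii)] $\|(G'-G\otimes J_m/m)v\|_2\le3\sqrt{Dn}$ for all $v\in[-1,1]^n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose the matchings independently and uniformly. Note that $n\le m^2$ and $m\ge2^{39}$.

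For $t\le m^{1/4}$ there are at most $(2m^2)^t$ vertex sets of size $t$, and at most $t^{10t}\le m^{5t/2}$ choices of $5t$ pairs inside each. Any $5t$ given pairs are all edges with probability at most $(m-5t)^{-5t}\le(2/m)^{5t}$. So (i) fails with probability at most $\sum_{t\ge1}(64m^{-1/2})^t<1/4$.

By convexity it suffices to check (ii) for $v\in\{-1,1\}^n$. Fix such a $v$, and let $\bar v(y)$ be its average on the fiber over $y$. Each edge $xy$ of $G$ contributes to $G'v$, on the fiber over $x$, a uniform permutation of the values of $v$ over $y$. This permutation is distributed as $m$ independent signs of mean $\bar v(y)$, conditioned to have sum $m\bar v(y)$. That sum is the most likely one, so it has probability at least $1/(m+1)$. Hence the probability of any event is at most $(m+1)^{DN}\le2^n$ times its probability without the conditioning.

Without the conditioning, the $n$ coordinates of $(G'-G\otimes J_m/m)v$ are independent. Each coordinate $X$ is a sum of $D$ independent centered variables with ranges of length $2$, so $\E e^{X^2/(4D)}\le\sqrt2$. By Markov's inequality and a union bound over $v$, (ii) fails with probability at most $2^n\cdot2^n\cdot2^{n/2}e^{-9n/4}<1/4$.
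\end{proof}

\subsection{Averaging a tower of lifts}

\begin{lemma}\label{lem:tower}
Let $s\ge1$ and $\beta\ge2$ be integers. Put $D=s^2\beta$ and $n_l=D^{40\beta^{l-1}}$ for $1\le l\le s$. There is an $n_s\times n_s$ matrix $F$ with entries in $[0,1]$ such that
\begin{enumerate}
\item[(i)] $\gamma_{1/4}(F)\ge\sqrt{s\beta}/15$;
\item[(ii)] every $n$-sample $A$ of $F$ with $2n\le n_1^{1/8}$ has $\gamma(A)\le6$;
\item[(iii)] for $n\ge2$ and $0<\e\le1$ we have $R_F(n,\e)\lesssim\beta\e^{-2}\log n$, and the factor $\beta$ can be omitted if $\e\ge4/s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $n_0=D$ and let $G_0=J_D$ be the complete bipartite graph. For $1\le l\le s$, let $G_l$ be the $(n_l/n_{l-1})$-lift of $G_{l-1}$ given by Lemma~\ref{lem:lift}. Let $F_l$ be the $n_s\times n_s$ zero-one matrix that records whether the projections of two vertices of $G_s$ are adjacent in $G_l$. Put
\[
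F=\frac1s\sum_{l=1}^sF_l .
\]

(i) Let $\Omega=G_s/(Dn_s)-J_{n_s}/n_s^2$. Given $u,v\in[-1,1]^{n_s}$, let $u_l,v_l\in[-1,1]^{n_l}$ be their averages over the fibers of the projection to $G_l$. Put $T_l=u_l^\T G_lv_l/(Dn_l)$, so that $u^\T\Omega v=T_s-T_0$. With $m=n_l/n_{l-1}$,
\[
T_l-T_{l-1}=\frac1{Dn_l}\,u_l^\T\big(G_l-G_{l-1}\otimes J_m/m\big)v_l .
\]
The vector $(G_l-G_{l-1}\otimes J_m/m)v_l$ sums to zero on each fiber over $G_{l-1}$. So we may subtract from $u_l$ the lift of $u_{l-1}$. If $\Delta_l$ is the root mean square of this difference, Lemma~\ref{lem:lift}(ii) gives $|T_l-T_{l-1}|\le3\Delta_l/\sqrt D$. The differences are martingale increments, so $\sum_l\Delta_l^2\le1$. Therefore
\[
|u^\T\Omega v|\le3\sqrt{s/D}=3/\sqrt{s\beta}.
\]
Every edge of $G_s$ projects to an edge of $G_l$, so $\langle\Omega,F_l\rangle=1-D/n_l\ge0.9$. Also $\sum_{i,j}|\Omega_{ij}|\le2$. Hence $\langle\Omega,B\rangle\ge0.4$ whenever $\|F-B\|_\infty\le1/4$, and \eqref{eq:groth} gives (i).

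(ii) Suppose that $2n\le n_l^{1/8}$. An $n$-sample of $F_l$ is obtained by repetition from an induced subgraph of $G_l$ on at most $2n$ vertices. By Lemma~\ref{lem:lift}(i), this subgraph can be dismantled by repeatedly removing a vertex of degree at most $9$. Assign each edge to the endpoint that is removed first. This writes the subgraph as a sum of two zero-one matrices, one with at most $9$ ones in each row and the other with at most $9$ ones in each column. So the sample of $F_l$ has factorization norm at most $6$. If $2n\le n_1^{1/8}$, this holds for every $l$, and averaging gives (ii).

(iii) Fix an $n$-sample. By the preceding paragraph, the terms $F_l/s$ with $2n\le n_l^{1/8}$ have total factorization norm at most $6$ on this sample. By \eqref{eq:JL}, their sum can be approximated within $\e/4$ with rank $C\e^{-2}\log n$.

If any terms remain, let $l_*$ be the largest remaining index. For $l=l_*-t\ge1$, the matrix $F_l/s$ is obtained by repetition from $G_l/s$, and
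\[
\gamma(G_l/s)\le\sqrt D/s=\sqrt\beta,\qquad\log n_l\le8\beta^{-t}\log2n .
\]
For $t\ge1$, apply \eqref{eq:JL} with error $\e/(4t^2)$. These errors sum to less than $\e/2$, and the ranks sum to at most
\[
C\e^{-2}\log n\sum_{t\ge1}t^4\beta^{1-t}\lesssim\e^{-2}\log n .
\]
For $t=0$, apply \eqref{eq:JL} with error $\e/4$, which costs rank $C\beta\e^{-2}\log n$. If $\e\ge4/s$, approximate this last term by zero instead.
\end{proof}

\subsection{Completion of the proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For part (i), take the matrices of Lemma~\ref{lem:tower} with $\beta=2$ and $s\to\infty$. For part (ii), take $s=\lceil4/\e\rceil$ and $\beta\to\infty$. In either case, pass to a subsequence in which, for each matrix, $\log(n_1^{1/8}/2)$ exceeds the total order of all earlier matrices. Let $f$ be the direct sum of these matrices and an infinite identity matrix.

\emph{The rank bounds.} Fix an $n$-sample, and consider the last block with $n_1^{1/8}<2n$, if there is one. The earlier blocks contribute rank at most $\log n$. The block itself is covered by Lemma~\ref{lem:tower}(iii). The part of the sample in the remaining blocks and the identity has factorization norm at most $6$, by Lemma~\ref{lem:tower}(ii), so \eqref{eq:JL} applies to it. Since $\rank_\e$ is subadditive over direct sums, both rank bounds follow.

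\emph{The factorization norms.} In part (ii), $\log n_s=40\beta^{s-1}\log(s^2\beta)\le\beta^s$ for large $\beta$, and $s\le5/\e$. So Lemma~\ref{lem:tower}(i) gives $\gamma_{1/4}(F)\ge(\log n_s)^{\e/10}/15$. In part (i), put $N=n_s$, $n=2N$ and $A=F\oplus I_N$. Then $\log\log n\lesssim s$, so $\gamma_{1/4}(A)\ge c\sqrt{\log\log n}$.

\emph{The Gaussian sketch.} Let $s$ be large and let $\|A-UV^\T\|_\infty\le1/4$. Rescaling $U$ and $V$ by reciprocal factors does not change the sketch. So we may assume that $\max_i\|u_i\|_2=\max_j\|v_j\|_2=\lambda$, where $\lambda^2\ge\gamma_{1/4}(A)\ge100$.

For distinct $i,j$ in the identity block,
\[
\|u_i-u_j\|_2\,\|v_i-v_j\|_2\ge\langle u_i-u_j,v_i-v_j\rangle\ge1 .
\]
If a maximal $\frac12$-separated subset of these $v_j$ has fewer than $\sqrt N$ elements, then at least $\sqrt N$ of them lie in one ball of radius $\frac12$, and the corresponding $u_i$ are $1$-separated. After transposing if necessary, we thus have a $\frac12$-separated family $(v_j)_{j\in\mathcal J}$ with $|\mathcal J|\ge\sqrt N$.

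Choose $i$ with $\|u_i\|_2=\lambda$. The component of each $v_j$ along $u_i$ has length at most $5/(4\lambda)\le1/8$. So the projections $v_j'$ of these vectors onto $u_i^\perp$ are $\frac14$-separated. The vector $w=Q^\T u_i/\lambda$ is standard Gaussian in $\R^r$, and
\[
rY_{ij}=\langle u_i,v_j\rangle\|w\|_2^2+\lambda\|w\|_2\langle z,v_j'\rangle ,
\]
where $z$, the projection of $Qw/\|w\|_2$ onto $u_i^\perp$, is standard Gaussian in $u_i^\perp$ and independent of $w$.

If $\|A-Y\|_\infty\le1$, then $|Y_{ij}|\le2$ for all $j$. Also $\mathbb P\{\|w\|_2<\sqrt r/10\}\le1/4$. Conditioning on $w$ and using Anderson's inequality to remove the shift, we obtain
\[
\mathbb P\{\|A-Y\|_\infty\le1\}\le\frac14+\mathbb P\Big\{\max_{j\in\mathcal J}|\langle z,v_j'\rangle|\le\frac{20\sqrt r}{\lambda}\Big\}.
\]
By Sudakov's minoration, and because the mean and median of a Gaussian seminorm are comparable \cite[Chapter 3]{LT}, the maximum has median at least $c\sqrt{\log N}$. So the last probability is at most $1/2$ whenever $r\le c\lambda^2\log N$ with $c$ small enough. Since $\lambda^2\ge c\sqrt{\log\log n}$, this completes the proof.
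\end{proof}

\end{document}
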